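# THE AFFINE SCALING SUBGRADIENT METHOD CONVERGES WITHOUT A BARRIER TERM OR AN ACUTE ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Frenk, Sturm and Zhang proposed an affine scaling subgradient method for linearly constrained convex programs. They added a fixed logarithmic barrier term, proved convergence of the whole sequence under an acute angle condition, and asked what happens without the barrier term. We answer this question for finite convex objectives, assuming a strictly feasible point and a nonempty bounded optimal set. If the stepsizes tend to zero and have an infinite sum, then the whole barrier-free sequence approaches the optimal set. With a barrier term, it converges to the minimizer of the barrier function. No acute angle or nondegeneracy condition is needed.

For a bounded feasible region we also estimate the error of the $N$th iterate. Without a barrier term, a constant stepsize chosen for $N$ iterations gives the order $\sqrt{\log N/N}$, with a factor exponential in the number $n$ of variables. No constant stepsize gives a better worst-case order in $N$. With explicit decreasing stepsizes and barrier parameters, and a start at the analytic center, the error is $\mathcal O(n^{5/4}V/\sqrt N)$ for every $N$. Here $V$ is a known bound on the variation of the objective.

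**Key words:** Nondifferentiable convex programming, affine scaling, subgradient method, last iterate, path-following.

**AMS subject classification:** 90C25, 90C51.

## 1 Introduction

The subject of this paper is the convex program

$$\text{(P)}\qquad \begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & Ax=b,\quad x\ge 0,\end{array}$$

where $f:\Re^n\to\Re$ is convex, $A\in\Re^{m\times n}$ has rank $m$, and some feasible point is strictly positive. Lagrangian duals and two-stage stochastic programs lead to problems of this form with a nondifferentiable $f$.

The classical subgradient method (cf. Shor [12]) needs a projection onto the feasible region. The affine scaling step of Dikin [6] stays feasible and requires only the solution of a linear system. Frenk, Sturm and Zhang [9] combined the two ideas, extending earlier work of Sturm and Zhang [14]. They assume a bounded feasible region and apply their method to $f(x)-\mu\sum_i\log x_i$ with $\mu>0$ fixed. They prove that a subsequence tends to the minimizer of this function, and that the whole sequence does so under an acute angle condition. The barrier term keeps their iterates in a compact subset of the open orthant, but it also means that (P) is solved only to within $n\mu$. They leave the case $\mu=0$ as an open question, and suggest a path-following scheme without analyzing one.

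For differentiable convex objectives, Gonzaga and Carlos [10] proved that the cluster points of first-order affine scaling are optimal under primal nondegeneracy. Bomze, Mertikopoulos, Schachinger and Staudigl [3] proved convergence to the optimal set for the related Hessian barrier algorithm with a Lipschitz gradient. Both papers use line searches that decrease $f$, which a subgradient step need not permit. Ding and Toh [8] treat nonsmooth and nonconvex objectives. Their cluster points lie in a set that may contain spurious stationary points, and these are excluded under complementarity or isolation conditions.

Other interior methods use a different step. Examples are the methods of Auslender and Teboulle [1] and the barrier subgradient method of Nesterov [11], whose estimate is of order $\log N/\sqrt N$. De Marchi, Malitsky and Taylor [5] recently obtained the tight order $\log N/N$ for mirror descent with a logarithmic barrier, for relatively smooth objectives or with proximal steps. For the Euclidean subgradient method with a constant stepsize, Beretta, Cesari, Colomboni and Paudice [2] showed that the last objective value exceeds the best one by at most the stepsize times the dimension and the squared Lipschitz constant.

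In this paper we remove both the barrier term and the acute angle condition from the theorem of [9]. We allow any convergent sequence of barrier parameters $\mu_k\ge0$, including $\mu_k\equiv0$, and we assume only that the optimal set is nonempty and bounded. The stepsize rule is that of [9]. The main difficulty is that barrier-free iterates may approach the boundary, where the local norms at different iterates are not comparable. We show that the objective still cannot climb by more than a fixed multiple of the stepsize. The selection of iterates by objective levels and the obtuse angle argument in our proof are adapted from [2]. The new ingredient is a bound on the number of levels that can be climbed before the local norms become comparable.

For bounded feasible regions the same tools give rates for the last iterate. The barrier-free method with a constant stepsize has the worst-case order $\sqrt{\log N/N}$. A path-following version attains the order $1/\sqrt N$ at every iterate, with a constant that is polynomial in $n$ and, from the analytic center, independent of $A$ and $b$.

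Section 2 describes the method. Section 3 treats a subsequence, and Section 4 proves the main result, Theorem 4.1. The rates are derived in Section 5, and Section 6 lists some remaining questions.

## 2 The affine scaling subgradient method

Let $F$ be the feasible set of (P) and let $F^\circ:=\{x\in F: x>0\}$. We write $e$ for the all-one vector, $X$ for the diagonal matrix of a vector $x$, and $\|\cdot\|$ for the Euclidean norm. For $\mu\ge0$ put

$$f_\mu(x):=f(x)-\mu\sum_{i=1}^n\log x_i,\qquad f_\mu^*:=\inf_{F^\circ}f_\mu .$$

Then $f^*:=f_0^*$ is the optimal value of (P).

The method starts from $x^0\in F^\circ$ and uses stepsizes $t_k\in(0,1)$ and barrier parameters $\mu_k\ge0$. At $x=x^k$, let $P$ be the orthogonal projection onto the null space of $AX$. Choose any $\bar d\in\partial f(x)$ and set

$$d:=\bar d-\mu_kX^{-1}e,\qquad \sigma:=\|PXd\|,\qquad p:=PXd/\sigma,$$

with $p:=0$ if $\sigma=0$. The next iterate is

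$$x^{k+1}:=X(e-t_kp).\tag{2.1}$$

It belongs to $F^\circ$, because $AXp=0$ and $\|p\|\le1$. For constant $\mu_k>0$ this is the method of [9]. When a single step is considered we write $x,x',t$ for $x^k,x^{k+1},t_k$. Otherwise we write $\sigma_k$ for $\sigma$.

We use the following theorem of Dikin [7] and Stewart [13]. There is a constant $\chi\ge1$, depending only on $A$, such that

$$\|X^{-1}PXv\|\le\chi\|v\|\qquad\text{for all }x>0\text{ and }v\in\Re^n.\tag{2.2}$$

The next lemma collects standard facts about the central path.

**Lemma 2.1** *Suppose that the optimal set of (P) is nonempty and bounded. Then $f_\mu$ has bounded level sets in $F^\circ$ for every $\mu\ge0$. For $\mu>0$ it has a unique minimizer $z=x(\mu)$, and*

$$f(w)\ge f(z)+\mu\sum_{i=1}^n\Big(\frac{w_i}{z_i}-1\Big)\qquad\text{for all }w\in F.\tag{2.3}$$

*In particular, $f(x(\mu))\le f^*+n\mu$.*

PROOF. A convex function with a nonempty bounded set of minimizers on $F$ grows at least linearly on $F$, so the level sets of $f_\mu$ are bounded. For $\mu>0$ they are compact and $f_\mu$ is strictly convex. At the minimizer there is $\eta\in\partial f(z)$ with $\eta-\mu Z^{-1}e$ in the range of $A^T$. The subgradient inequality for $\eta$ is (2.3). □

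Proximity will be measured by the Bregman distance of the barrier,

$$D(z,x):=\sum_{i=1}^n\psi(z_i/x_i),\qquad \psi(r):=r-1-\log r .$$

The function $\psi$ decreases on $(0,1]$, increases on $[1,\infty)$, and satisfies

$$\frac{(r-1)^2}{2\max\{1,r\}}\le\psi(r)\le\frac{(r-1)^2}{2\min\{1,r\}},\qquad r\le2\psi(r)+2,\qquad \log\frac1r\le\psi(r)+1.\tag{2.4}$$

## 3 Convergence of a subsequence

We first estimate the change in $D(z,\cdot)$ during one step.

**Lemma 3.1** *Let $t\le1/2$, $z\in F^\circ$ and $r:=X^{-1}z$. Then*

$$D(z,x')-D(z,x)\le t\,p^T(r-e)+2t^2\sum_{i=1}^n r_ip_i^2,\qquad \sigma\,p^T(r-e)=d^T(z-x).$$

PROOF. The $i$th term of the difference equals

$$tr_ip_i+\frac{t^2r_ip_i^2}{1-tp_i}+\log(1-tp_i).$$

Now use $1-tp_i\ge1/2$ and $\log(1-tp_i)\le-tp_i$. The identity holds because $AX(r-e)=0$, so that $P(r-e)=r-e$. □

The ratios $r_i$ are unbounded near the boundary. The next lemma shows that this does no harm, since the second-order term is controlled after multiplication by $\sigma$.

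**Lemma 3.2** *Let $g>0$, and let $L>0$ be a Lipschitz constant of $f$ on the ball of radius $(1+\chi)g$ about the origin. Suppose that $t_k\to0$ and $\mu_k\to\mu\ge0$. Then there are $\epsilon_k\to0$ such that, for all large $k$,*

$$\sigma_k\big[D(z,x^{k+1})-D(z,x^k)\big]\le t_k\big[f_\mu(z)-f_\mu(x^k)+\epsilon_k\big]\quad\text{for all }z\in F^\circ\text{ with }\|z\|\le g,\tag{3.1}$$

$$f_\mu(x^{k+1})\le f_\mu(x^k)+\epsilon_k\quad\text{if }\|x^k\|\le g.\tag{3.2}$$

*If instead $\mu_k\equiv\mu=0$ and $t_k\le1/2$, then (3.1) and (3.2) hold for every $k$ with $\epsilon_k=2\chi gLt_k$.*

PROOF. Let $t\le1/2$ and $s:=X^{-1}PX\bar d$, so that $\sigma p=Xs-\mu_kPe$. By (2.2) and $\|Pe\|\le\sqrt n$,

$$\sigma\sum_i r_ip_i^2=\sum_i z_ip_is_i-\mu_k\sum_i r_ip_i(Pe)_i\le\chi g\|\bar d\|+\mu_k\sqrt n\sum_i r_i .$$

Put $\theta_k:=1-2t\sqrt n$ and $w:=z+2t\chi g\,\bar d/\|\bar d\|$, with $w:=z$ if $\bar d=0$. Lemma 3.1 gives

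$$\frac\sigma t\big[D(z,x')-D(z,x)\big]\le\bar d^{\,T}(w-x)+\mu_k\sum_i(1-\theta_kr_i).$$

Since $\|w\|\le(1+\chi)g$, we have

$$\bar d^{\,T}(w-x)\le f(w)-f(x)\le f_\mu(z)-f_\mu(x)+\mu\sum_i\log r_i+2\chi gLt .$$

Hence (3.1) holds with

$$\epsilon_k:=2\chi gLt_k+2\mu\sqrt n\,t_k+nc_k,\qquad c_k:=\sup_{u>0}\{\mu\log u+\mu_k(1-\theta_ku)\}\ge0 .$$

For large $k$ we have $c_k=\mu_k$ if $\mu=0$, and $c_k=\mu\log\big(\mu/(\theta_k\mu_k)\big)+\mu_k-\mu$ if $\mu>0$. In both cases $c_k\to0$. If $\mu_k=\mu=0$, then $c_k=0$ whatever the sign of $\theta_k$.

Finally, if $\|x\|\le g$, then $\|x'-x\|\le tg$ and so $f(x')\le f(x)+gLt$. Moreover,

$$-\sum_i\log(1-tp_i)\le2t\sum_i|p_i|\le2t\sqrt n .\tag{3.3}$$

This proves (3.2). □

The first convergence result needs no boundedness assumption.

**Theorem 3.1** *If $t_k\to0$, $\sum_kt_k=\infty$ and $\mu_k\to\mu\ge0$, then $\liminf_{k\to\infty}f_\mu(x^k)=f_\mu^*$.*

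PROOF. Otherwise there are $z\in F^\circ$ and $\delta>0$ with $f_\mu(x^k)\ge f_\mu(z)+2\delta$ for all large $k$. By (3.1) with $g=\|z\|$, we eventually have

$$\sigma_k\big[D(z,x^{k+1})-D(z,x^k)\big]\le-\delta t_k .$$

So $D(z,x^k)$ eventually decreases, and the iterates are bounded. The chosen subgradients are then bounded too, and therefore so are the numbers $\sigma_k\le\|x^k\|\,\|\bar d\|+\mu_k\sqrt n$. Since $\sum_kt_k=\infty$, it follows that $D(z,x^k)\to-\infty$. This is impossible. □

## 4 Global convergence

To pass to the whole sequence we must exclude long climbs of the objective. We show that a climb produces a special configuration of points, and then we bound the size of such a configuration.

Let $0<\lambda\le1/2$. We say that $y^0,\dots,y^M\in F^\circ$ form a *$\lambda$-chain of length $M$* if

$$D(z,y^l)<D(z,y^k)\quad\text{for }z=(1-\omega)y^k+\omega y^j,\tag{4.1}$$

whenever $j<k<l$ and $\lambda\le\omega\le1/2$. The first two lemmas adapt the Euclidean argument of [2].

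**Lemma 4.1** *Let $\varphi$ be convex on $F^\circ$, let $\epsilon>0$, $J<N$ and $M\ge1$, and put $a:=\varphi(x^J)+2M\epsilon/\lambda$. Suppose that for $J\le k<N$:*

*(a) $D(z,x^{k+1})<D(z,x^k)$ for every $z\in\operatorname{conv}\{x^J,\dots,x^N\}$ with $\varphi(z)<\min\{a,\varphi(x^k)-\epsilon\}$;*

*(b) $\varphi(x^{k+1})\le\varphi(x^k)+\epsilon$ if $\varphi(x^k)<a$.*

*If $\varphi(x^N)\ge a$, then a subsequence of $x^J,\dots,x^N$ is a $\lambda$-chain of length $M$.*

PROOF. For $0\le j\le M$ let $a_j:=\varphi(x^J)+2j\epsilon/\lambda$. Let $\tau_j\ge J$ be the smallest index such that $\varphi(x^\tau)\ge a_j$ for all $\tau_j\le\tau\le N$, and put $y^j:=x^{\tau_j}$. Then

$$a_j\le\varphi(y^j)<a_j+\epsilon .$$

Indeed, if $\tau_j=J$ then $j=0$ and $\varphi(y^j)=a_0$. Otherwise $\varphi(x^{\tau_j-1})<a_j$, and (b) applies. In particular, $\tau_0<\dots<\tau_M$.

For $z$ as in (4.1), convexity gives

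$$\varphi(z)<(1-\omega)a_k+\omega a_j+\epsilon\le a_k-\epsilon .$$

By (a), $D(z,x^\tau)$ is strictly decreasing for $\tau_k\le\tau\le N$. This proves (4.1). □

**Lemma 4.2** *If a $\lambda$-chain of length $M$ satisfies $2\lambda y^j\le y^k$ for all $j<k$, then $M\le n+1$.*

PROOF. The distance $D$ is invariant under positive diagonal scaling, so we may scale the coordinates to make $y^M=e$. Fix $j<k<M$ and write $u=y^k$, $v=y^j$ and $z=(1-\lambda)u+\lambda v$. Direct calculation gives

$$\begin{aligned}0<D(z,u)-D(z,e)&=\sum_i\Big(\frac{z_i}{u_i}-z_i+\log u_i\Big)\\&=-\lambda(u-e)^T(v-e)+\sum_i\Big[\lambda\frac{v_i}{u_i}(u_i-1)^2-\psi(u_i)\Big].\end{aligned}$$

By hypothesis $2\lambda v_i\le\min\{1,u_i\}$, that is, $\lambda v_i/u_i\le1/(2\max\{1,u_i\})$. Each bracket is therefore nonpositive by (2.4). Thus the $M$ vectors $y^0-e,\dots,y^{M-1}-e$ have pairwise negative inner products. It is classical that $\Re^n$ contains at most $n+1$ such vectors. □

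The next lemma removes the hypothesis that the points are comparable. Its counting step is the usual pigeonhole argument for monochromatic monotone paths (cf. Chvátal and Komlós [4]).

**Lemma 4.3** *For $\lambda=1/(8n^{3/2})$, every $\lambda$-chain has length $M\le2^n+n+1$.*

PROOF. We may assume that $M\ge2^n$. For $j<k$ put $\rho_{jk}:=\max_iy^j_i/y^k_i$. We claim that

$$\rho_{jk}\le n+2\quad\text{for some }j<k\le2^n.\tag{4.2}$$

Suppose not. Color each such pair $(j,k)$ by a coordinate $i$ that attains $\rho_{jk}$. Let $C_k\subseteq\{1,\dots,n\}$ be the set of colors of the pairs $(j,k)$ with $j<k$. Two of the sets $C_0,\dots,C_{2^n}$ coincide, say $C_k=C_l$ with $k<l$. The color $i$ of $(k,l)$ then belongs to $C_k$, so it is also the color of a pair $(j,k)$.

Take $z=(y^j+y^k)/2$ and $q:=(1+\rho_{jk})/2\ge2$. All coordinate ratios of $z$ to $y^k$ lie in $[1/2,q]$, and $\psi(1/2)<\psi(2)$. Hence $D(z,y^k)\le n\psi(q)$. In the common color $i$, however, $z_i/y^l_i=q\rho_{kl}\ge nq$. Therefore

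$$D(z,y^l)\ge\psi(nq)=n\psi(q)+\psi(n)+(n-1)\log q\ge D(z,y^k).$$

This contradicts (4.1) and proves the claim.

Now take $j,k$ as in (4.2), and let $z=(1-\lambda)y^k+\lambda y^j$. For every $i$,

$$|z_i/y_i^k-1|\le\lambda(n+1)\le1/(4\sqrt n).$$

By (2.4), $D(z,y^k)\le1/16$. By (4.1), $D(z,y^l)\le1/16$ for all $l\ge k$. As $1/16<\psi(1/2)<\psi(2)$, we obtain $z/2\le y^l\le2z$ for all $l\ge k$. Since $2\lambda\le1/4$, Lemma 4.2 applies to the chain $y^k,\dots,y^M$. It gives $M-k\le n+1$. □

Define

$$\Gamma_n:=16\,n^{3/2}(2^n+n+2).$$

Taking $M=2^n+n+2$ in Lemma 4.1 and applying Lemma 4.3, we get the following bound on a climb.

**Lemma 4.4** *If conditions (a) and (b) of Lemma 4.1 hold with $a=\varphi(x^J)+\Gamma_n\epsilon$, then $\varphi(x^N)<\varphi(x^J)+\Gamma_n\epsilon$.*

We can now prove the main result.

**Theorem 4.1** *Suppose that the optimal set of (P) is nonempty and bounded. Let $t_k\to0$, $\sum_kt_k=\infty$ and $\mu_k\to\mu\ge0$. Then, for every $x^0\in F^\circ$ and every choice of subgradients,*

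$$\lim_{k\to\infty}f_\mu(x^k)=f_\mu^* .$$

*If $\mu>0$, then $x^k\to x(\mu)$. If $\mu=0$, and in particular if no barrier term is used, then the distance from $x^k$ to the optimal set of (P) tends to zero.*

PROOF. By Lemma 2.1, there is $g$ such that $\|x\|\le g$ whenever $x\in F^\circ$ and $f_\mu(x)\le f_\mu^*+2$. Let $0<\delta<1$ and $\epsilon:=\delta/\Gamma_n$. By Lemma 3.2 and Theorem 3.1, we can choose $J$ such that $f_\mu(x^J)<f_\mu^*+\delta$, and such that (3.1) and (3.2) hold with $\epsilon_k\le\epsilon$ for all $k\ge J$.

Take $\varphi=f_\mu$ and $a=f_\mu(x^J)+\delta$. Every point with $\varphi<a$ has norm at most $g$. Thus (3.1) implies condition (a), and (3.2) implies condition (b). Lemma 4.4 yields

$$f_\mu(x^N)<f_\mu^*+2\delta\qquad\text{for all }N>J.$$

This proves the convergence of the values and shows that the iterates are bounded. If $\mu=0$, every cluster point is optimal by continuity. If $\mu>0$, every cluster point lies in $F^\circ$ and minimizes $f_\mu$, so it equals $x(\mu)$. □

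## 5 Rate of convergence

In this section $F$ is bounded. Let $V>0$ and $B$ satisfy

$$V\ge\max_Ff-\min_Ff,\qquad B:=\max_{z\in F}\sum_i\Big(\frac{z_i}{x^0_i}-1\Big)\ge0 .$$

If $x^0$ is the analytic center of $F$, then $B=0$. In general,

$$D(z,x^0)\le B+\sum_i\log(x_i^0/z_i)\qquad\text{for }z\in F^\circ.\tag{5.1}$$

For $u$ in the null space of $AX$ with $\|u\|\le1$, the point $x+Xu$ is feasible. Hence $\bar d^{\,T}Xu\le V$, which means that $\|PX\bar d\|\le V$. Also, $x'=(1-t)x+t(x-Xp)$ with $x-Xp\in F$. We conclude that

$$\sigma_k\le V+\mu_k\sqrt n,\qquad f(x^{k+1})\le f(x^k)+t_kV.\tag{5.2}$$

We begin with the barrier-free method. Moving the comparison point towards $x^0$, as we do below, is a standard device; see [5, Section 3.2].

**Theorem 5.1** *Let $\mu_k\equiv0$, $t_k\equiv t\le1/2$ and $tN\ge1$. Let $\|x\|\le g$ on $F$, and let $L$ be as in Lemma 3.2. Then*

$$f(x^N)-f^*\le2(\Gamma_n+1)\chi gL\,t+V\,\frac{B+1+n\log(tN)}{tN}.$$

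PROOF. Let $x^*$ be optimal, and put $\omega:=1/(tN)$ and $z:=(1-\omega)x^*+\omega x^0$. Then $f(z)\le f^*+\omega V$, and $D(z,x^0)\le B+n\log(tN)$ by (5.1). Put $\epsilon:=2\chi gLt$ and

$$\eta:=\min_{k<N}f(x^k)-f(z)-\epsilon .$$

If $\eta>0$, then by (3.1) and (5.2) each of the $N$ steps reduces $D(z,\cdot)$ by at least $t\eta/V$. In either case $\eta\le VD(z,x^0)/(tN)$. It remains to apply Lemma 4.4 with $\varphi=f$, starting from an index that attains the minimum. □

For $N\ge9$, the choice $t=\sqrt{\log N/N}$ gives an error of order $\sqrt{\log N/N}$. The next theorem shows that both terms of the estimate are needed. Its second part is a counterpart, for the present method, of the tightness result in [5].

**Theorem 5.2** *Let $F=\{x\in\Re^6_+:x_i+x_{i+3}=1,\ i=1,2,3\}$, $x^0=e/2$, $\mu_k\equiv0$ and $t_k\equiv t\le1/2$. For every $N\ge1$ there are a convex function $f$ with Lipschitz constant at most $3$ and a choice of subgradients such that*

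$$f(x^N)-f^*\ge\max\Big\{\frac t{\sqrt8},\ \frac{\log(1+20tN)}{1280\,tN}\Big\}.$$

PROOF. We use functions of $x_1,x_2,x_3$ only. Put $W(u):=(u^{-2}+(1-u)^{-2})^{-1}$ and $h:=t/\sigma$. Then (2.1) becomes

$$x_i'=x_i-hW(x_i)d_i\quad(i=1,2,3),\qquad\sigma^2=\sum_{i=1}^3W(x_i)d_i^2 .$$

Note that $u^2/2\le W(u)\le u^2$ for $0<u\le1/2$.

For the first bound, apply the method to the linear function $x_2$. The second coordinate decreases strictly, and the third stays at $1/2$. Let $c:=x_2^{N-1}$ and $f(x):=\max\{x_2,\ c+|x_3-1/2|\}$. This function produces the same iterates up to $x^{N-1}$, where the third unit vector is a subgradient. Choosing it gives $x_3^N=1/2-t/\sqrt8$, while $f^*=c$.

For the second bound, put $T:=5tN$ and $\delta:=\log(1+4T)/(128T)\le1/32$. Let

$$f(x):=\max_{0\le s\le1}\{2sx_2-s^2(2-x_1)\}+\delta(1-x_1)+|x_3-1/2| .$$

The first term equals $x_2^2/(2-x_1)$ on $F$, and $f^*=0$. We always choose $d_3=\pm1$. Each step moves $x_3$ by at most $1/4$, and in the direction of $1/2$ unless $x_3=1/2$. Thus $x_3\in[1/4,3/4]$ and $\sigma\ge\sqrt{W(1/4)}\ge1/5$. Consequently $H_k:=\sum_{j<k}h_j\le T$ for $k\le N$.

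Since $0<d_2\le2x_2$, the second coordinate decreases, with $x_2-x_2'\le2hx_2^3$ and $x_2'\ge x_2/2$. Hence $(x_2')^{-2}-x_2^{-2}\le16h$, and so

$$(x_2^k)^2\ge1/(4+16H_k).$$

Next, $d_1=x_2^2/(2-x_1)^2-\delta$. As long as $x_1\le1/2$, convexity of $1/u$ gives

$$\frac1{x_1'}-\frac1{x_1}\ge\frac{x_1-x_1'}{x_1^2}\ge h\Big(\frac{x_2^2}8-\delta\Big).$$

Suppose that $k\le N$ and that $x_1^j\le1/2$ for all $j<k$. Summing, we obtain

$$\frac1{x_1^k}-2\ge\frac18\int_0^{H_k}\frac{d\tau}{4+16\tau}-\delta H_k=\frac{\log(1+4H_k)}{128}-\delta H_k\ge0 .$$

The last inequality holds because this concave function of $H_k$ vanishes at $0$ and at $T$. By induction $x_1^N\le1/2$, and therefore $f(x^N)\ge\delta/2$. □

The second term in Theorem 5.2 decreases with $t$. Distinguishing whether or not $t\ge\sqrt{\log N/N}$, we see that no constant stepsize improves the order $\sqrt{\log N/N}$.

A decreasing barrier term removes both the logarithm and the exponential factor. We take

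$$\kappa_k:=k+2^{14}n^{3/2},\qquad t_k:=\frac{n^{1/4}}{\sqrt{\kappa_k}},\qquad\mu_k:=128\,Vt_k .\tag{5.3}$$

Then $t_k\le1/128$ and $\mu_k\le\mu_0=V/\sqrt n$, so that $\sigma_k\le2V$ by (5.2). For the analysis fix $N\ge1$, and write

$$\nu:=\mu_N,\qquad z:=x(\nu),\qquad D_k:=D(z,x^k),\qquad q_k:=\frac{\kappa_N}{\kappa_k}=\Big(\frac{\mu_k}\nu\Big)^2,\qquad U_k:=\tfrac12\,q_k^{\sqrt n}.$$

Observe that $V=\nu\sqrt{nq_0}$.

**Lemma 5.1** *If $q_0\ge16(n+B)$, then $D_k\le U_k$ for $0\le k\le N$.*

PROOF. From $f_\nu(z)\le f_\nu(x^0)$ we get $\sum_i\log(x_i^0/z_i)\le V/\nu$. By (5.1),

$$D_0\le B+\sqrt{nq_0}\le q_0/2\le U_0 .$$

Now let $k<N$ and suppose that $D_k\le U:=U_k$. Since $U\ge1/2$, (2.4) shows that $r=X^{-1}z$ satisfies $\|r\|_\infty\le6U$ and $\|r-e\|\le4U$. By Lemma 3.1,

$$D_{k+1}\le D_k+t\,p^T(r-e)+12t^2U .\tag{5.4}$$

Bernoulli's inequality gives $U_{k+1}=(1-1/\kappa_{k+1})^{\sqrt n}U\ge(1-t^2)U$. It therefore suffices to prove that $D_{k+1}\le(1-t^2)U$.

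If $D_k\le U/2$, then (5.4) gives $D_{k+1}\le(1/2+4t+12t^2)U\le(1-t^2)U$.

Suppose that $D_k>U/2$, and put $\gamma:=\nu/\mu_k=q_k^{-1/2}$. The subgradient inequality and (2.3) yield

$$\begin{aligned}d^T(z-x)&\le-\sum_i\big[\nu(1/r_i-1)+\mu_k(r_i-1)\big]\\&=-\mu_k\sum_i\big[\psi(r_i)+\psi(\gamma/r_i)-\psi(\gamma)\big]\le-\mu_k\big[D_k-n\psi(\gamma)\big].\end{aligned}$$

With $\ell:=\sqrt n\log q_k\ge0$ we have

$$n\psi(\gamma)\le\frac n2(\log\gamma)^2=\frac{\ell^2}8\le\frac{\exp(\ell)}8=\frac U4 .$$

Hence $\sigma p^T(r-e)\le-\mu_kU/4$. As $\sigma\le2V$, it follows that $p^T(r-e)\le-16tU$. Now (5.4) gives $D_{k+1}\le(1-4t^2)U$. □

Thus the last iterates before $x^N$ all lie near one point of the central path, and Lemma 4.2 can be used in place of Lemma 4.3.

**Theorem 5.3** *Let $F$ be bounded and let the parameters be given by (5.3). Then, for every $N\ge1$,*

$$f(x^N)-f^*\le2^{14}\sqrt{n(n+B)}\;\mu_N\le2^{21}\,\frac{n^{3/4}\sqrt{n+B}\;V}{\sqrt N}.$$

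PROOF. If $q_0<16(n+B)$, then the error is at most $V\le4\nu\sqrt{n(n+B)}$. So assume that Lemma 5.1 applies.

Let $J$ be the smallest index with $U_J\le1$. Since $U_0\ge8$, we have $J\ge1$. For $J\le k\le N$,

$$\nu\le\mu_k\le2^{1/(2\sqrt n)}\nu\le\Big(1+\frac1{2\sqrt n}\Big)\nu\le2\nu .\tag{5.5}$$

Moreover, $\sum_{k=J-1}^{N-1}t_k^2\ge\sqrt n\log q_{J-1}>\log2$. Dropping the first term, we find that $J<N$ and

$$\sum_{k=J}^{N-1}t_k\ge\frac1{t_J}\sum_{k=J}^{N-1}t_k^2\ge\frac1{2t_J}.\tag{5.6}$$

For $J\le k\le N$ we have $D_k\le1$. By (2.4), the vector $r^k:=(X^k)^{-1}z$ has entries in $[1/8,4]$ and satisfies $\|r^k-e\|\le3$. Let $K:=\operatorname{conv}\{z,x^J,\dots,x^N\}$. Since $x_i^l/x_i^k=r_i^k/r_i^l$, every $w\in K$ satisfies

$$\|(X^k)^{-1}w\|_\infty\le32,\qquad\|(X^k)^{-1}w-e\|\le48 .\tag{5.7}$$

Consider a step $k$ with $J\le k<N$. The vector $d+(\mu_k-\nu)X^{-1}e$ is a subgradient of $f_\nu$ at $x$. By (5.5) and (5.7),

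$$d^T(w-x)\le f_\nu(w)-f_\nu(x)+24\nu\qquad\text{for }w\in K.$$

Also $64t\sigma\le\mu_k\le2\nu$. With $\epsilon:=26\nu$, Lemma 3.1 therefore gives

$$\sigma\big[D(w,x')-D(w,x)\big]\le t\big[f_\nu(w)-f_\nu(x)+\epsilon\big]\qquad\text{for }w\in K.\tag{5.8}$$

By (3.3) and (5.2),

$$f_\nu(x')-f_\nu(x)\le tV+2\nu t\sqrt n\le3tV\le\epsilon .\tag{5.9}$$

Put $\eta:=\min_{J\le k<N}f_\nu(x^k)-f_\nu(z)-\epsilon$. If $\eta>0$, then (5.8) with $w=z$ and (5.6) give $1\ge D_J-D_N\ge\eta/(4Vt_J)$. In either case $\eta\le4Vt_J\le\nu$. So there is an index $J'$ with $J\le J'<N$ and

$$f_\nu(x^{J'})\le f_\nu(z)+27\nu .$$

Apply Lemma 4.1 from $J'$, with $\varphi=f_\nu$, $\lambda=1/64$ and $M=n+2$. Conditions (a) and (b) follow from (5.8) and (5.9). By (5.7) and Lemma 4.2, no subsequence of $x^{J'},\dots,x^N$ is a $\lambda$-chain of length $M$. Consequently,

$$f_\nu(x^N)-f_\nu(z)\le27\nu+128(n+2)\epsilon\le10011\,n\nu .$$

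Finally, $\log(x_i^N/z_i)\le2$ by (2.4), and $f(z)\le f^*+n\nu$ by Lemma 2.1. Hence $f(x^N)-f^*\le10014\,n\nu\le2^{14}n\nu$. □

## 6 Concluding remarks

For problems with a nonempty bounded optimal set, the affine scaling subgradient method needs neither the barrier term nor the acute angle condition. This answers the question posed in [9]. The barrier term remains useful for speed: on a bounded feasible region, the schedule (5.3) has a better worst-case order in $N$ than the barrier-free method with any constant stepsize. We have not tried to optimize the numerical constants.

Three questions remain. When $\mu=0$ and (P) has several solutions, Theorem 4.1 gives convergence to the optimal set but does not assert convergence to a single point. The factor $\Gamma_n$, which enters only in passing from the best iterate to the last, is exponential in $n$, and we do not know whether it can be made polynomial. Finally, Theorem 5.2 concerns constant stepsizes, and it leaves open whether variable stepsizes can attain the order $1/\sqrt N$ without a barrier term.
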